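# The Cost of Unconditionally Private Computation of Functions of the Joint Type of Two Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties hold aligned databases of $n$ entries over fixed finite alphabets. They wish to compute a function of the joint type, either exactly, or under a promise, or to within the spacing of an output grid. We require perfect privacy against one passive party, relative to the output and the public coins. When correlated randomness is available, we determine the communication cost of every such task up to a polylogarithmic factor in $n$. With one helper and no setup, the same formula holds up to a further additive $n^{o(1)}$. One linear sketch, which combines sampling with the recovery of rare rows, attains these bounds for all tasks. The formula also gives the simultaneous-message complexity. For exact computation without a promise, the converse extends to statistical privacy with small constant leakage.

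## I. Introduction

Wang, Rane, Ishwar and Sun [1] showed that averages of per-row functions of distributed databases can be estimated with unconditional privacy and a vanishing number of bits per entry. Their protocols compute securely on a random sample of the rows. They asked how far dimensionality reduction extends to general functions of the joint type, noting that some of these, such as parities, are sensitive to small errors in the type. They also proposed the case of two parties with an additional cryptographic resource.

We answer this question for two databases over arbitrary fixed alphabets, up to polylogarithmic factors when correlated randomness is available. One technique besides sampling is needed. Group the symbols of both parties into classes, and call a row *discordant* if its two symbols lie in different classes. Linear sketches cancel all other rows, as in Körner–Marton coding [2] and $\ell_0$-sampling [3]. The discordant rows can therefore be counted or sampled however rare they are, but only their classes are recovered. Our main result is that no private protocol does substantially better than this, for any task and any range of cell counts.

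Without privacy, Ghazi, Kamath and Sudan [4] characterized the communication cost of binary permutation-invariant functions up to a polynomial, and also treated one-way protocols for total functions. Guan, Huang, Yao and Ye [5] obtained a quadratic relation between the classical and quantum costs, which Huang and Ye [6] extended to all fixed alphabets. These results do not determine the private cost, which can be exponentially larger. Lower bounds for secure computation, such as [7], [8], show that a party may have to communicate as much as its whole input. Our reduction from privacy to short messages rests on the same principle.

The main work is a tight lower bound for simultaneous messages. Related gap problems are well understood for interactive protocols [9]–[12], and conditional variance is also central to the gap-majority lemma of Sawettamalya and Yu [12]. However, some of our hard tasks have cheap one-way protocols in *both* directions, so no bound valid for interactive or one-way protocols can apply to them. We prove a variance inequality that uses the ignorance of both senders at once. Its ingredients include the pinning argument of [13] and a theorem of Rudelson and Vershynin on random submatrices [14].

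## II. Problem Formulation

Alice holds $\mathbf x\in\mathcal X^n$ and Bob holds $\mathbf y\in\mathcal Y^n$. We regard the two alphabets as disjoint. A pair $(a,b)\in\mathcal X\times\mathcal Y$ is a *cell*. The *histogram* $N$, which is $n$ times the joint type, counts the rows $(x_i,y_i)$ in each cell. Its *marginals* are the histograms of $\mathbf x$ and of $\mathbf y$.

Constants $c,C>0$ and implied constants depend only on the alphabets. Throughout, $n$ is sufficiently large.

Alice and Bob may be assisted by helpers who have no inputs. All parties see a public random string $\rho$, which plays the role of the sampling locations in [1]. Each party also has a discrete random tape. A *dealer*, if present, may correlate these tapes arbitrarily, independently of the inputs.

Communication takes place in rounds over private links. On each link, the schedule and the prefix-free code for the next message are determined by $\rho$ and the earlier traffic on that link. A designated party produces the output $\hat F$. A party's *view* consists of $\rho$, its tape and its traffic.

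*Accuracy:* A *task* $F$ assigns to each histogram $N$ in some set $\mathcal D$ a set $F(N)$ of one, two or three consecutive integers. A protocol *solves* $F$ if $\Pr[\hat F\in F(N)]\ge 2/3$ for all inputs with histogram $N\in\mathcal D$.

Singletons describe exact computation, and $\mathcal D$ describes a promise. Estimation of a real function $f$ to within $\delta$, on the grid $\delta\mathbb Z$, is the task
$$F(N)=\{o\in\mathbb Z:|o\delta-f(N)|\le\delta\}.$$
Some limit on output precision is necessary. Otherwise a whole transcript could be written in the low-order digits of the output, and privacy relative to the output would be vacuous.

*Privacy:* We use the protocol privacy of [1] against one passive party. A protocol is *private* if, for every $\rho$, $\mathbf x$ and $o$, the law of Alice's view given $\hat F=o$ is the same for all $\mathbf y$ under which this output is possible. The symmetric condition must hold for Bob. For a helper, the conditional law must depend on neither input. These conditions apply to all inputs, including those outside the promise. For estimation tasks, they do not assert the functional privacy of [15].

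*Communication Cost:* We write $r$ for the worst-case total number of bits sent, excluding the dealer's tapes. The rate is $r/n$.

We also use *simultaneous-message protocols*, which have no privacy requirement. In these, Alice and Bob each send one message to a referee, and all three share public coins.

## III. Main Results

Let $\mathcal P$ be a partition of $\mathcal X\cup\mathcal Y$ into classes. For distinct classes $K,K'$, the *block* $(K,K')$ is the set of cells $(a,b)$ with $a\in K$ and $b\in K'$. Cells and rows in a block are *discordant*. The *table* $N^{\mathcal P}$ lists the total count of each block.

For nonnegative vectors $\mathbf t,\mathbf t'$, write $|\mathbf t|$ for the sum of the entries, and put
$$
\chi^2(\mathbf t,\mathbf t')=\sum_\beta\frac{(t_\beta-t'_\beta)^2}{t_\beta+t'_\beta},
\qquad
\kappa(\mathbf t,\mathbf t')=\frac{|\mathbf t|+|\mathbf t'|}{\max\{1,\chi^2(\mathbf t,\mathbf t')\}},
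$$
with $0/0=0$. Roughly, $\kappa$ is the number of discordant rows that must be seen to tell the two tables apart. For $N\ne N'$, define
$$
s(N,N')=\min_{\mathcal P:\;N^{\mathcal P}\neq N'^{\mathcal P}}\kappa\big(N^{\mathcal P},N'^{\mathcal P}\big).
$$
Finally, let $s(F)$ be the maximum of $s(N,N')$ over all $N,N'\in\mathcal D$ with equal marginals and $F(N)\cap F(N')=\emptyset$. If there is no such pair, let $s(F)=1$. Thus $1\le s(F)\le 2n$, and $s(F)$ is computable in polynomial time from the list of values of $F$.

**Theorem 1.** *There is a constant $C$ such that the following hold for every task $F$.*

1. *Every private protocol solving $F$, with any helpers and any dealer, satisfies*
$$r+1\ge s(F)/\log^C n.$$
2. *With a dealer, Alice and Bob alone can solve $F$ privately with $r\le s(F)\log^C n$.*
3. *With one helper and no dealer, they can solve $F$ privately with $r\le s(F)\log^C n+n^{o(1)}$.*

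*Both protocols have error probability at most $1/n$. Their cost includes the transmission of $\rho$.*

In particular, in either setting, a sequence of tasks can be solved privately at a polynomially vanishing rate if and only if $s(F)\le n^{1-\Omega(1)}$.

**Theorem 2.** *The least number $r$ of bits in a simultaneous-message protocol solving $F$ satisfies*
$$s(F)/\log^C n\le r+1\le s(F)\log^C n.$$
*The upper bound is attained by linear sketches of the indicator encodings of the databases.*

For exact computation without a promise, the converse holds under a much weaker privacy requirement.

**Theorem 3.** *Let $f$ be an integer-valued function defined on all histograms, and let $F(N)=\{f(N)\}$. Suppose that a protocol, with any helpers and any dealer, computes $f$ with error probability at most $1/20$. Suppose also that Alice's views on $(\mathbf x,\mathbf y)$ and $(\mathbf x,\mathbf y')$ are within total variation distance $1/20$ whenever $f$ agrees on these inputs, and likewise for Bob. Then $r+1\ge s(F)/\log^C n$.*

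Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B. We illustrate the formula with three examples.

*Sum-type functions.* Consider estimating $\frac1n\sum_i\phi(x_i,y_i)$ to within a small $\delta$, where $\phi$ is fixed and is not of the form $\phi_1(a)+\phi_2(b)$. The partition into singletons gives $s(F)=O_\phi(\min\{n,\delta^{-2}\})$. Histograms with $\Theta(n)$ rows in each cell of a non-additive $2\times2$ subtable give the matching lower bound. Plain sampling, as in [1], is therefore nearly optimal here.

*A small subgroup.* Alice holds one bit per row, and Bob marks $2w$ rows. In $N$, the bits are evenly split among both the marked and the unmarked rows. The histogram $N'$ has the same marginals and $g$ more marked ones, where $1\le g\le w\le n/20$. The two tables differ only if a cell with $\Theta(n)$ rows is discordant. Hence
$$
s(N,N')=\Theta\big(n\min\{1,w/g^2\}\big).\tag{1}
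$$
Without privacy, $O(w\log n)$ bits suffice.

*Two overlapping registries.* Both parties have symbols $0,1,*$, where $*$ means that the person is not registered. In $N$, the cells $(0,0)$ and $(1,1)$ have $w$ rows each. The other rows are spread evenly over $(0,*),(1,*),(*,0),(*,1)$. The histogram $N'$ uses the same six cells, has the same marginals, and has $g$ more rows in $(1,1)$. Again (1) holds.

In this last example, each party knows the other's registration vector up to $2w$ errors. A single syndrome of $O(w\log n)$ bits, sent in either direction, reveals the overlap and solves the task. For $g\le\sqrt w$, privacy nevertheless forces almost $n$ bits.

## IV. Joint Type and Function Estimation

Fix a task, and put $B=\lceil C_0\,s(F)\log n\rceil$ for a large constant $C_0$. For a partition $\mathcal P$, let $d_i\in\mathbb Z^{\mathcal P}$ be the unit vector of the class of $x_i$ minus the unit vector of the class of $y_i$. It vanishes unless row $i$ is discordant, and then it identifies the block.

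For each $\mathcal P$ and each rate $q\in\{1,1/2,\ldots,2^{-\lceil\log n\rceil}\}$, perform the following steps.

1. Publicly sample each row with probability $q$. Hash the sample into $2B$ buckets, independently $O(\log n)$ times.
2. For each bucket, and for the whole sample, form $\sum d_i$, $\sum i\,d_i$ and $\sum\zeta^i d_i$. Here $\zeta$ is a public uniform element of a prime field of size $\Theta(n^{10})$. Each sum is the difference of a linear sketch of Alice's data and one of Bob's data.
3. From the first two sums of a bucket, read off a candidate $(i,d_i)$, as if the bucket had exactly one discordant row. Keep it if it is well formed and matches the third sum.
4. Sort the kept candidates, remove duplicates, and count them by block. Declare success if the list matches the third sum of the whole sample.

The *summary* consists of the marginals and, for each $\mathcal P$, the highest successful rate together with its table of counts. It has $O(\log n)$ bits. Using a sorting network, it can be computed from the local sketches by a Boolean circuit of size $B\log^{O(1)}n$.

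**Lemma 1.** *There is a function $\mathrm{Dec}$ of the summary that, on every input with histogram $N\in\mathcal D$, lies in $F(N)$ with probability at least $1-n^{-2}$.*

The proof is in Appendix C.

## V. Protocols

For each fixed $\rho$, the protocols evaluate the deterministic function $\mathrm{Dec}(\text{summary})$ with perfect privacy. By Newman's argument [16], we may restrict $\rho$ to $O(\log n)$ bits while keeping the error below $1/n$. Alice chooses and announces it.

### A. Two Parties with a Dealer

The parties evaluate the circuit of Section IV on additive shares, using multiplication triples [17]. This costs $O(1)$ bits per gate and leaves them with shares of the summary.

With a dealer, any function of two $O(\log n)$-bit inputs can be evaluated with perfect privacy and $O(\log n)$ bits by a one-time truth table [18]. (There are polynomially many possible outputs, so they can be indexed by $O(\log n)$ bits.) Applying this to $\mathrm{Dec}$ completes the protocol.

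### B. Three Parties without Setup

With a helper, Charlie, the protocol of [19] evaluates the same circuit with perfect privacy against one party and $O(1)$ bits per gate. Since $\mathrm{Dec}$ need not have a small circuit, we evaluate it by private information retrieval, in the spirit of [20].

Alice sends Bob a uniform mask, and the masked summary is opened to Charlie alone. Alice and Bob both know the correspondingly shifted table of $\mathrm{Dec}$, which has polynomial size. They act as the two servers in the scheme of Dvir and Gopi [21].

For a table of $D$ bits, that scheme has queries and answers of length $D^{o(1)}$, and each server's query is independent of the index. Decoding consists of inner products between the answers and a vector known to the client, over a fixed ring, followed by a constant-size computation.

Charlie sends the queries. The answers are not sent to him; instead, the three parties carry out the decoding inside the protocol of [19]. Doing this for each output bit costs $n^{o(1)}$ bits in total. Outside the secure subprotocols, Charlie sees only a uniform index and his own queries. Alice and Bob each see only the mask and queries whose law does not depend on the inputs. The protocol is therefore private.

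## VI. The Cost of Privacy

The converse has four steps. For a simultaneous-message protocol with binary output, let $H(N)$ be its acceptance probability on a uniformly random input with histogram $N$. After a public random permutation of the rows, this is its acceptance probability on every such input.

**Lemma 2.** *Suppose a private protocol solves $F$ with $r$ bits, and $N,N'\in\mathcal D$ satisfy $F(N)\cap F(N')=\emptyset$. Then some simultaneous-message protocol with $O(r+1)$ bits has $H(N)-H(N')\ge1/4$.*

Next we connect the two histograms by elementary changes. View the cells as the edges of the complete bipartite graph on $\mathcal X\cup\mathcal Y$. A *cycle* consists of two distinct *light* cells $e=(a,b)$ and $e'=(a',b')$, together with vertex-disjoint simple paths $\Gamma_A$ from $a$ to $a'$ and $\Gamma_B$ from $b$ to $b'$. One of the paths may be a single vertex. The cells on the paths are *heavy*.

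Let $\Delta$ alternate between $+1$ and $-1$ around the cycle, with $\Delta(e)=1$, and vanish elsewhere. Both paths have even length, so $\Delta(e')=-1$. Adding $\Delta$ to a histogram preserves its marginals.

A *$(\theta,w,g)$-move*, where $0\le w\le\theta$ and $g\ge1$, passes from a histogram $M$ to the histogram $M+g\Delta$. In both histograms, the heavy cells must have at least $\theta$ rows and the light cells at least $w$ rows. The *hardness* of the move is
$$
\frac{\theta}{\max\{1,\;g^2/(w+g)\}}.
$$

**Lemma 3.** *If $N\ne N'$ have equal marginals and $s(N,N')$ exceeds a sufficiently large constant, then $N'$ can be reached from $N$ by $O(1)$ moves, each of hardness at least $c\,s(N,N')$.*

The central step concerns independent rows on a cycle.

**Lemma 4.** *Let $(X,Y)$ consist of $m\ge2$ independent rows on a cycle. Each light cell has probability $p\le1/4$, and the heavy cells share the remaining probability equally. Let $S$ be the number of rows in $e$ minus the number in $e'$. For any functions $M_A(X)$ and $M_B(Y)$ of at most $r$ bits, where $r\ge1$,*
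$$
E\Big[\big(E[S\mid M_A,M_B]\big)^2\Big]\le C\,mp\Big(\frac rm+\sqrt p\,\log^4m\Big).\tag{2}
$$
*If $\Gamma_B$ is a single vertex, the length of $M_B$ may be unrestricted.*

The variance of $S$ is $2mp$. Thus, for small $p$ and $r\ll m$, the messages explain little of it. This remains true when they are long enough to reveal the locations of all the light rows.

Finally, we pass from independent rows to exact histograms.

**Lemma 5.** *Suppose each message has at most $r$ bits, where $r\ge1$. Then a move of hardness at least $r\log^{41}n$ changes $H$ by $O(1/\log n)$. If $\Gamma_B$ is a single vertex, Bob's message may be unrestricted.*

Lemmas 2–5 are proved in Appendices D–G.

## VII. Concluding Remarks

For two databases over fixed alphabets, sampling the discordant rows of a partition is nearly optimal for every function of the joint type, under the privacy requirement of [1]. The dependence on the task is confined to one budget parameter and a final lookup on $O(\log n)$ bits.

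We have not optimized the logarithmic factors, and the bounds do not decide whether the rate vanishes when $s(F)$ is within a polylogarithmic factor of $n$. We also leave open the case of three or more databases, and the converse for promise and estimation tasks under statistical privacy.

## Appendix A: Proof of Theorems 1 and 2

The upper bounds in Theorem 1 follow from Lemma 1 and Section V. For Theorem 2, the parties send their marginals and sketches to the referee.

For the lower bounds, suppose $r+1<s(F)/\log^{42}n$, and choose $N,N'$ attaining $s(F)$. A private protocol gives, by Lemma 2, a simultaneous-message protocol with $O(r+1)$ bits and $H(N)-H(N')\ge1/4$. A simultaneous-message protocol solving $F$ gives one directly, by accepting when $\hat F\in F(N)$.

Lemma 3 connects $N$ to $N'$ by $O(1)$ moves of hardness at least $c\,s(F)$. Lemma 5 applies to each of them and yields $|H(N)-H(N')|=O(1/\log n)$. This is a contradiction. ∎

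## Appendix B: Proof of Theorem 3

We may assume that $s(F)$ is large. Apply Lemma 3 to a pair attaining $s(F)$, and split every move into moves with $g=1$ and $w=0$. If both paths are nontrivial, split once more: transfer one row from $(a',b')$ to $(a,b')$ using $\Gamma_A$, and then from $(a,b')$ to $(a,b)$ using $\Gamma_B$.

Each resulting move has one trivial path and hardness at least $c\,s(F)$. Since $f$ is total, it changes along one of them, say from $M$ to $M'$. By symmetry, assume that $\Gamma_B$ is trivial. By Lemma 5, it suffices to distinguish $M$ from $M'$ with constant advantage, using $O(r+1)$ bits from Alice to a referee who knows $\mathbf y$.

Make $\rho$ and Alice's tape public. Alice chooses $\mathbf y_0$, depending only on $\mathbf x$, so that $(\mathbf x,\mathbf y_0)$ has histogram $M$. Given the public data, let $\mu(\tau)$ be the probability that her traffic on this input is $\tau$. Let $\nu(\tau)$ be the probability, on the true input, that her traffic is $\tau$ and the output is $f(M)$. By the factorization (3) in Appendix D, the referee can compute $\nu(\tau)$ from $\tau$, $\mathbf y$ and one further bit from Alice.

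Alice samples $\tau$ from $\mu$. If $\mu(\tau)<2^{-r-5}$, which has probability at most $1/32$, she tells the referee to reject. Otherwise she sends $\tau$, the further bit, and a power of two in $[\mu(\tau)/4,\mu(\tau)/2]$. The referee accepts if $\nu(\tau)$ is at least this number.

On histogram $M$, privacy and accuracy give $E\sum_\tau(\mu(\tau)-\nu(\tau))_+\le1/10$. Hence $\nu(\tau)<\mu(\tau)/2$ with probability at most $1/5$, and the referee accepts with probability at least $3/4$. On $M'$, we have $E\sum_\tau\nu(\tau)\le1/20$, so he accepts with probability at most $1/5$. ∎

## Appendix C: Proof of Lemma 1

A false match in step 3 or 4 requires $\zeta$ to be a root of a nonzero polynomial of degree at most $n$. If a sample has at most $B$ discordant rows, each of them is isolated in a given hashing with probability at least $1/2$. Thus, except with probability $n^{-3}$, every successful table is correct and every sample with at most $B$ discordant rows succeeds.

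Call a histogram $M$ *consistent* with the summary if its marginals agree with the summary and, for every $\mathcal P$, the recorded rate $q$ and table $\hat{\mathbf t}$ satisfy
$$
q\ge\min\Big\{1,\frac{B}{4|M^{\mathcal P}|}\Big\},\qquad
|\hat t_\beta-qM^{\mathcal P}_\beta|\le C_1\Big(\sqrt{qM^{\mathcal P}_\beta\log n}+\log n\Big)\quad\text{for all }\beta,
$$
with $\hat{\mathbf t}=M^{\mathcal P}$ if $q=1$. Here $C_1$ does not depend on $C_0$. By Chernoff's bound and a union bound over the rates, the true histogram is consistent with probability at least $1-n^{-2}$.

Suppose $M,M'$ are consistent and have different tables $\mathbf t,\mathbf t'$ for some $\mathcal P$. Then $q<1$, so $|\mathbf t|\ge B/(4q)$. The second condition gives $q\chi^2(\mathbf t,\mathbf t')\le C\log n$. Therefore $\kappa(\mathbf t,\mathbf t')\ge B/(C\log n)>s(F)$, provided $C_0$ is large.

It follows that the intervals $F(M)$, for consistent $M\in\mathcal D$, intersect pairwise. Finitely many pairwise intersecting integer intervals have a common point. Let $\mathrm{Dec}$ output such a point, or $0$ if no histogram in $\mathcal D$ is consistent. ∎

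## Appendix D: Proof of Lemma 2

Fix $\rho$ and $o\in F(N)$, and put $P(\mathbf x,\mathbf y)=\Pr[\hat F=o]$. Write Alice's view as $v=(W,\tau)$, where $W$ is her tape and $\tau$ is her traffic. Her traffic equals $\tau$ exactly when she, and separately all the other parties together, behave consistently with $\tau$. The output is produced on one of these two sides. Hence
$$
\Pr[\text{view}=v,\ \hat F=o]=\Pr[W]\,\alpha(\mathbf x,v)\,\beta(\mathbf y,v),\qquad \alpha\in\{0,1\}.\tag{3}
$$
Here $\beta$ averages over the other tapes conditionally on $W$, so (3) allows for a dealer.

Call $v$ a *witness* for $\mathbf x$ if (3) is positive for some $\mathbf y$. By privacy, (3) equals $P(\mathbf x,\mathbf y)$ times a factor independent of $\mathbf y$. Writing $P^*(\mathbf x)=\max_{\mathbf y}P(\mathbf x,\mathbf y)$, we get for any witness
$$
P(\mathbf x,\cdot)=P^*(\mathbf x)\,\frac{\beta(\cdot,v)}{\max_{\mathbf y}\beta(\mathbf y,v)}.
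$$
A random tape extends to a witness with probability at least $P^*(\mathbf x)$.

Put $\eta=1/500$. If $P^*(\mathbf x)\le\eta$, Alice reports the zero function. Otherwise, except with probability $\eta$, one of $\eta^{-2}$ public independent tapes extends to a witness. She sends its index, the traffic $\tau$, and $P^*(\mathbf x)$ rounded to within $\eta$. These $r+O(1)$ bits describe $P(\mathbf x,\cdot)$ to within $\eta$ at *every* $\mathbf y$. Bob describes $P(\cdot,\mathbf y)$ in the same way.

The referee picks any $\mathbf x'$ and $\mathbf y'$ that fit the two descriptions to within $\eta$. Then
$$
|P(\mathbf x',\mathbf y')-P(\mathbf x,\mathbf y)|
\le|P(\mathbf x',\mathbf y')-P(\mathbf x,\mathbf y')|+|P(\mathbf x,\mathbf y')-P(\mathbf x,\mathbf y)|\le4\eta.
$$
Do this for each of the at most three values $o\in F(N)$. The referee accepts with probability equal to the sum of the estimates, truncated at $1$. Averaged over $\rho$, this is within $18\eta$ of $\Pr[\hat F\in F(N)]$. Thus $H(N)-H(N')\ge1/3-36\eta>1/4$. ∎

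## Appendix E: Proof of Lemma 3

Write $s=s(N,N')$. Let $h(\mathbf t,\mathbf t')=\|\sqrt{\mathbf t}-\sqrt{\mathbf t'}\|_2$. This metric satisfies $h^2\le\chi^2\le2h^2$, and it does not increase when histograms are replaced by their tables.

*A chain of partitions.* Let $\mathcal P_1$ consist of singletons. Given $\mathcal P_i$, let $f_i$ be a discordant cell with the largest count in $N$, and call this count $\theta_i$. Merge the classes of its endpoints to get $\mathcal P_{i+1}$. Continue until one class remains. Then $\theta_1\ge\theta_2\ge\cdots$, and each class of $\mathcal P_{i+1}$ is spanned by a tree whose edges are among $f_1,\ldots,f_i$.

The tables of $N$ and $N'$ differ exactly at the levels $i\le i_0$, for some $i_0\ge1$. At such a level, call them $\mathbf t$ and $\mathbf t'$. We have $|\mathbf t|\le C\theta_i$. Also $|\mathbf t'|\le3|\mathbf t|$, since otherwise
$$\chi^2(\mathbf t,\mathbf t')\ge\frac{(|\mathbf t|-|\mathbf t'|)^2}{|\mathbf t|+|\mathbf t'|}$$
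would give $\kappa(\mathbf t,\mathbf t')\le4$. So $\kappa(\mathbf t,\mathbf t')\ge s$ implies
$$
\theta_i\ge cs,\qquad h(\mathbf t,\mathbf t')^2\le C\theta_i/s.\tag{4}
$$

Starting from $M=N$, we treat the levels $i=i_0,\ldots,1$ in turn. At the start of stage $i$, the current histogram $M$ has the same table as $N'$ for $\mathcal P_{i+1}$. The stage makes this true for $\mathcal P_i$, while maintaining
$$
h(M,N)^2\le C\theta_i/s.\tag{5}
$$
The constant grows with each move, but there are only $O(1)$ moves. Since $\theta_i\le\theta_{i-1}$, (5) carries over to the next stage.

For large $s$, (4) and (5) have three consequences. The cells $f_1,\ldots,f_i$ have at least $\theta_i/2$ rows in $M$. Every cell discordant for $\mathcal P_i$ has at most $2\theta_i$ rows. Finally, if a block $\beta$ of $\mathcal P_i$ has discrepancy $G=|M(\beta)-N'(\beta)|>0$, then
$$
\frac{G^2}{M(\beta)+G}\le \frac{C\theta_i}{s},\qquad\text{and hence}\qquad G\le \frac{C\theta_i}{\sqrt s}.\tag{6}
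$$
All moves in the stage have size at most such a $G$, and their heavy cells are among $f_1,\ldots,f_i$. We may therefore take $\theta=\theta_i/4$ for each of them. Let $f_i$ lie in the block $(K_1,K_2)$.

*Blocks that split.* A block of $\mathcal P_{i+1}$ is either a block of $\mathcal P_i$, whose count is already correct, or a union of two blocks $\beta_1,\beta_2$ with opposite discrepancies. In the second case, say that $G>0$ rows must pass from $\beta_2$ to $\beta_1$.

Let $e$ be the fullest cell of $\beta_1$. Any $e'\in\beta_2$ forms a cycle with $e$ and two tree paths. These paths lie in different classes of $\mathcal P_{i+1}$, so they are vertex-disjoint.

- If the fullest cell of $\beta_2$ has at least $2G$ rows, make one move of size $G$ from it. We may take $w\ge c\min\{M(\beta_1),M(\beta_2)\}$.
- Otherwise $M(\beta_2)\le CG$, and (6) gives $G\le C\theta_i/s$. Take the $G$ rows from the cells of $\beta_2$ in turn, with $w=0$.

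In both cases each move has $g^2/(w+g)\le C\theta_i/s$. Together with $\theta_i\ge cs$, this gives hardness at least $cs$. The squared $h$-length of the move is at most $Cg^2/(w+g)+Cg^2/\theta_i$, so (5) is maintained. Among the blocks of $\mathcal P_i$, only $\beta_1$, $\beta_2$ and $(K_1,K_2)$ change.

*The block $(K_2,K_1)$.* Each of its cells closes a cycle with the tree on $K_1\cup K_2$. Use that cell as one light cell, and the adjacent tree edge at Bob's endpoint as the other. If rows must be added, add them to the fullest cell of the block in one move, with $w\ge cM(K_2,K_1)$. If rows must be removed, use the two cases above. The same bounds follow from (6), and only $(K_2,K_1)$ and $(K_1,K_2)$ change.

*The block $(K_1,K_2)$.* Its count is now correct automatically, because
$$\sum_{K\ne K_1}\big(M(K_1,K)-M(K,K_1)\big)$$
is determined by the marginals, and all its other terms are correct.

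The table for $\mathcal P_1$ is the histogram itself. Hence $M=N'$ after stage $1$. ∎

## Appendix F: Proof of Lemma 4

We construct a random variable $T$ that is close to $S$ in mean square and has mean zero given the messages. Information is measured in nats, and we use $D(P\|Q)\ge\|\sqrt P-\sqrt Q\|_2^2$. Subscripts $-i$ and $-ii'$ mean that these rows are omitted.

### 1) Labels, hints and weights

Let $z_i$ be $1$ if row $i$ is $e$, $-1$ if it is $e'$, and $0$ otherwise. Thus $S=\sum_i z_i$. Let $L$ be the set of light rows.

The *label* $\omega_i$ of a light row is its cell. The label of a row on $\Gamma_A$ is Bob's symbol, and the label of a row on $\Gamma_B$ is Alice's symbol. Each label determines at least one of the two symbols in its row. Hence $X$ and $Y$ are independent given $\omega$.

We define weights $u_i$ for Alice. Bob's weights $v_i$ are defined symmetrically, with independent auxiliary randomness. If $\Gamma_A$ is a single vertex, set $u_i=1$. In that case every error term below that involves Alice's weights vanishes, whatever the length of her message. The same remark for Bob gives the last assertion of the lemma.

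Otherwise, let $a=a_0,\ldots,a_k=a'$ be Alice's symbols along $\Gamma_A$, and put $P_j=\{a_{j-1},a_j\}$. Let $I$ be the set of rows that are light or lie on $\Gamma_A$. *In all estimates concerning Alice, we condition on $I$ and on the labels outside $I$.* Then $M_A$ is a function of $X_I$. The rows of $I$ are independent, each is light with probability $\Theta(p)$, and each edge of $\Gamma_A$ has probability at least $c$.

Choose $\pi$ uniformly from $[1/4,1/2]$, and *open* each row of $I$ independently with probability $\pi$. The *hint* $\xi_i$ is $\{X_i\}$ if row $i$ is light or open. Otherwise it is the pair $P_j$ of neighbours of its label on $\Gamma_A$. We use two facts:

- Given $(\pi,\omega,\xi)$, the $X_i$ are independent and uniform on their hints.
- Given $\pi$, the pairs $(X_i,\xi_i)$ are i.i.d., and each possible value $(x,\xi)$ has probability $P_\pi(x,\xi)\ge c$.

For $i\in I$ and $x\in\{a_0,\ldots,a_k\}$, define
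$$
\lambda_i(\mu\mid x)=\Pr[M_A=\mu\mid X_i=x,\xi_{-i}],\qquad
u_i=\frac{\min_x\lambda_i(M_A\mid x)}{\lambda_i(M_A\mid X_i)}\in[0,1].
$$

### 2) Three estimates for the weights

*The weights are close to one.* We claim that
$$
E\sum_{i\in L}(1-u_i)^2\le Cpr.\tag{7}
$$
For fixed $\mu$ and $\xi_{-i}$, put $\alpha_j=\sqrt{\lambda_i(\mu\mid a_j)}$. When $X_i=a_j$,
$$\alpha_j^2(1-u_i)^2\le4(\alpha_j-\min\alpha)^2\le C\sum_{j'}(\alpha_{j'}-\alpha_{j'-1})^2.$$
Summed over $\mu$, the term with index $j'$ is at most four times the mutual information between $M_A$ and $X_i$ when $X_i$ is uniform on $P_{j'}$. Each hint $P_{j'}$ has probability at least $c$, so
$$E[(1-u_i)^2\mid i\in L]\le C\,I(M_A;X_i\mid\xi,\pi).$$
The $X_i$ are conditionally independent, so these informations sum to at most the entropy of $M_A$. This proves (7).

*One hint has little effect on another row's weight.* Fix $i\ne i'$ and $\xi_{-ii'}$. Let $\lambda(\mu\mid x,x')$ be the law of $M_A$ given also $X_i=x$ and $X_{i'}=x'$. Let $\delta_{ii'}$ be the sum over $j,j'$ of $I(X_i;X_{i'}\mid M_A)$, computed with $X_i$ and $X_{i'}$ independent and uniform on $P_j$ and $P_{j'}$. Thus $\delta_{ii'}=\delta_{i'i}$ is a function of $\xi_{-ii'}$.

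Write $u_i(x;\xi')$ for the weight when $M_A=\mu$, $X_i=x$ and $\xi_{i'}=\xi'$. We claim that, for every $x$ and every $x'\in P_{j'}$,
$$
\sum_\mu\lambda(\mu\mid x,x')\big(u_i(x;\{x'\})-u_i(x;P_{j'})\big)^2\le C\delta_{ii'}.\tag{8}
$$
To see this, now put
$$\alpha_j^2=\lambda(\mu\mid a_j,x'),\qquad \beta_j^2=\tfrac12\sum_{x''\in P_{j'}}\lambda(\mu\mid a_j,x'').$$
Let $\varepsilon_j$ be the distance from $(\alpha_{j-1},\alpha_j)$ to the span of $(\beta_{j-1},\beta_j)$. After normalization, these two vectors are the square roots of the posteriors of $X_i$ on $P_j$ with and without knowledge of $X_{i'}$. Hence $\sum_\mu\varepsilon_j^2\le4\delta_{ii'}$.

Let $\beta_*=\min\beta$. If $\beta_*=0$, then $\min\alpha=0$ and both weights vanish. Otherwise
$$|\alpha_j/\beta_j-\alpha_{j-1}/\beta_{j-1}|\le\sqrt2\,\varepsilon_j/\beta_*,$$
and $\min\alpha/\beta_*$ lies between the smallest and the largest of the ratios $\alpha_j/\beta_j$. Therefore, for every $j$,
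$$
\alpha_j\Big|\frac{\min\alpha}{\alpha_j}-\frac{\beta_*}{\beta_j}\Big|\le\sqrt2\,(\varepsilon_1+\cdots+\varepsilon_k).
$$
The two fractions lie in $[0,1]$, and their squares are the two weights for $x=a_j$. Squaring and summing over $\mu$ proves (8).

*The total effect is bounded.* For every $Q\subseteq I$, every $i\in Q$, and every value of the labels $\omega_{-Q}$ outside $Q$,
$$
\sum_{i'\in Q\setminus\{i\}}E[\delta_{ii'}\mid\omega_{-Q}]\le C.\tag{9}
$$
This is the pinning argument of [13]. Fix $j$ and $\omega_{-i}$, and let $X_i$ be uniform on $P_j$. The conditional entropy of $X_i$ given $(M_A,\xi_{-i})$ is a polynomial in $\pi$ with values in $[0,\ln2]$. Its derivative is minus the sum, over the non-light rows $i'\ne i$, of $I(X_i;X_{i'}\mid M_A,\xi_{-ii'})$. The average of this sum over $\pi\in[1/4,1/2]$ is therefore at most $4\ln2$.

Now average over the labels in $Q$. The label of each $i'\in Q$ selects each pair $P_{j'}$ with probability at least $c$, independently of $\xi_{-ii'}$. Summing over $j$ gives (9).

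### 3) Reduction to a matrix norm

Put $T_i=z_iu_iv_i$ for $i\in L$ and $T_i=0$ otherwise, and let $T=\sum_iT_i$.

Condition on $i\in L$, on $\omega_{-i}$, and on both parties' hints outside row $i$. Then $z_i$ is a uniform sign, and the messages are independent given $z_i$. The likelihood of the message pair, multiplied by $u_iv_i$, is the product of the two minima. It does not depend on $z_i$. Consequently $E[T_i\mid M_A,M_B]=0$, and $E[T_iz_{i'}]=0$ for $i'\ne i$. By (7) and its analogue for Bob, the left side of (2) is at most
$$
E(S-T)^2\le Cpr+\sum_{i\ne i'}E[T_iT_{i'}].\tag{10}
$$

For distinct $i,i'\in I$, define the following function of $\xi_{-ii'}$, with values in $[0,1]$:
$$
\begin{aligned}
K_{ii'}(x,x')&=\sum_\mu\lambda(\mu\mid x,x')\,u_i(x;\{x'\})\,u_{i'}(x';\{x\})\\
&=\sum_\mu\Big(\min_{x''}\lambda(\mu\mid x'',x')\Big)u_{i'}(x';\{x\}).
\end{aligned}
$$
Compare both members of a pair $P_j$ with the hint $P_j$. By (8) and the Cauchy–Schwarz inequality, changing $x$ within $P_j$ changes $K_{ii'}$ by at most $C\sqrt{\delta_{ii'}}$. The same holds for $x'$. Thus all values of $K_{ii'}$ are within $C\sqrt{\delta_{ii'}}$ of one another.

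Suppose $i,i'\in L$. Put $U=E[u_iu_{i'}\mid\omega]=E[K_{ii'}(X_i,X_{i'})\mid\omega]$ and $V=E[v_iv_{i'}\mid\omega]$. Conditional independence gives $E[T_iT_{i'}\mid\omega]=z_iz_{i'}UV$.

Let $\langle\cdot\rangle$ denote the average over the two signs $z_i,z_{i'}$, with all other labels fixed. Then
$$
\begin{aligned}
\langle z_iz_{i'}UV\rangle={}&\langle z_iz_{i'}U\rangle\langle V\rangle+\langle U\rangle\langle z_iz_{i'}V\rangle\\
&+\big\langle z_iz_{i'}(U-\langle U\rangle)(V-\langle V\rangle)\big\rangle.
\end{aligned}\tag{11}
$$
We have $(U-\langle U\rangle)^2\le C\,E[\delta_{ii'}\mid\omega_{-ii'}]$, and similarly for $V$. By (9) with $Q=I$, the last term of (11) contributes $O(mp^2)$ to (10).

Define a matrix $A$, indexed by $I$ and with zero diagonal, by
$$
A_{ii'}=\tfrac14E\big[K_{ii'}(a,a)-K_{ii'}(a,a')-K_{ii'}(a',a)+K_{ii'}(a',a')\,\big|\,\omega_{-ii'}\big].
$$
For light rows, $A_{ii'}=\langle z_iz_{i'}U\rangle$. So the first term of (11) contributes $E\sum_{i,i'\in L}A_{ii'}v_iv_{i'}$. This is at most
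$$
\|A\|_*:=E\|A_{L\times L}\|_{\infty\to1},
$$
where $\|D\|_{\infty\to1}$ is the maximum of $\sigma^{\mathsf T}D\sigma'$ over vectors with entries in $[-1,1]$. The second term of (11) is symmetric to the first. It remains to prove
$$
\|A\|_*\le Cmp^{3/2}\log^4m.\tag{12}
$$
The difficulty is that $A$ itself depends on $L$. We first average over part of this dependence, and then remove the averaging.

### 4) Averaged submatrices have bounded spectral norm

Fix $Q\subseteq I$ and condition on $\omega_{-Q}$. Let $A^Q_{ii'}=E[A_{ii'}\mid\omega_{-Q}]$ for $i,i'\in Q$, and let all other entries be zero. We claim that
$$
\|A^Q\|_{2\to2}\le C.\tag{13}
$$
Define
$$\Phi(a,\{a\})=1,\qquad\Phi(a',\{a'\})=-1,\qquad\Phi(a_{j-1},P_j)=-1,\qquad\Phi(a_j,P_j)=1,$$
and let $\Phi$ vanish elsewhere. Then $\sum_\xi\Phi(x,\xi)=0$ for every $x$. For $i\in Q$, put
$$
G_i=\frac{\Phi(X_i,\xi_i)}{P_\pi(X_i,\xi_i)}\,u_i,\qquad\text{so that }|G_i|\le C.
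$$

Given $(\pi,X)$, the hints are independent. Let $D_i$ subtract from a random variable its average over $\xi_i$, with $\pi$, $X$ and the other hints fixed. The $D_i$ are commuting orthogonal projections. Since $u_i$ does not depend on $\xi_i$, we have $D_iG_i=G_i$. Hence, for $i\ne i'$,
$$
|E[G_iG_{i'}]|=|E[(D_{i'}G_i)(D_iG_{i'})]|\le C\,E[\delta_{ii'}].
$$
For the last step, bound $\|D_{i'}G_i\|_2$ by the $L^2$ change in $G_i$ when $\xi_{i'}$ is replaced by $\{X_{i'}\}$, and apply (8). By (9), the Gram matrix of the $G_i$ has bounded absolute row sums, and so bounded spectral norm.

Conditional expectation is an $L^2$ contraction, so the same spectral bound holds for the Gram matrix of $\bar G_i=E[G_i\mid\pi,\xi,M_A]$.

If $\xi_i=P_j$, the posterior of $X_i$ is proportional to $\lambda_i(M_A\mid\cdot)$. This cancels the denominator of $u_i$. The two members of $P_j$ have equal values of $P_\pi$ and opposite values of $\Phi$, so $\bar G_i=0$. If $\xi_i$ is a singleton, then $\bar G_i=G_i$.

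It follows that $E[\bar G_i\bar G_{i'}]=4A^Q_{ii'}$ for $i\ne i'$. Removing the bounded diagonal proves (13).

### 5) Removing the averaging

We use the following consequence of [14, Theorem 1.5]. Let $D$ be a fixed matrix of order at most $m$ with zero diagonal, and let $L$ contain each index independently with probability $p'$. Then
$$E\|D_{L\times L}\|_{\infty\to1}\le Cm\,p'^{\,3/2}\|D\|_{2\to2}.$$
Given $\omega_{-Q}$, the matrix $A^Q$ is fixed, and $L\cap Q$ is such a random set with $p'=\Theta(p)$. So (13) gives $\|A^Q\|_*\le Cmp^{3/2}$.

Decompose each entry of $A$ orthogonally as a function of the independent labels. Let $A^{[d]}$ collect the Efron–Stein components that depend on exactly $d$ labels, and put
$$A(\eta)=\sum_d(1-\eta)^dA^{[d]}.$$
Let $Q$ contain each row of $I$ independently with probability $\eta$. A component survives in $A^Q$ exactly when $Q$ avoids its labels. Since $A_{ii'}$ does not depend on $\omega_i$ or $\omega_{i'}$, we get $E_QA^Q=\eta^2A(\eta)$. Therefore
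$$
\|A(\eta)\|_*\le C\eta^{-2}mp^{3/2}\qquad(0<\eta\le1).\tag{14}
$$

Next we show that the high-degree components are small. The labels of rows in $I$ form a chain $e,b_1,\ldots,b_k,e'$, where the $b_j$ are Bob's symbols along $\Gamma_A$. Consecutive labels share a value of $X_i$. Thus, for any function $\varphi$ of one label,
$$
\begin{aligned}
E\operatorname{Var}(\varphi\mid X_i)\ge c\Big[&p(\varphi(e)-\varphi(b_1))^2+\sum_{j<k}(\varphi(b_j)-\varphi(b_{j+1}))^2\\
&+p(\varphi(b_k)-\varphi(e'))^2\Big]\ge c'\operatorname{Var}\varphi.
\end{aligned}
$$
For fixed $\pi$, conditioning also on whether the row is open gives $E\operatorname{Var}(\varphi\mid\xi_i)\ge\pi E\operatorname{Var}(\varphi\mid X_i)$. The maximal correlation of $\omega_i$ and $\xi_i$ is therefore at most some $\gamma<1$, uniformly in $p$ and $\pi$.

By tensorization [22], the conditional expectation from hints to labels contracts components of degree $d$ by $\gamma^d$. Each $A_{ii'}$ is an average over $\pi$ of such conditional expectations of a function bounded by $1$. Hence $\|A^{[d]}_{ii'}\|_2\le\gamma^d$. This entry is independent of the event $\{i,i'\in L\}$, so $\|A^{[d]}\|_*\le C(mp)^2\gamma^d$.

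Truncate $A(\eta)$ at degree $d_0=\lceil C\log m\rceil$. The error in the seminorm $\|\cdot\|_*$ is $O(p^2)$ throughout $[0,1]$. By (14), the truncated polynomial is $O(d_0^4mp^{3/2})$ on $[d_0^{-2},1]$.

By the extremal property of Chebyshev polynomials, a real polynomial of degree $d_0$ that is bounded by $Z$ on $[d_0^{-2},1]$ is $O(Z)$ at $0$. By duality, the same holds for vector-valued polynomials in any seminorm. Since $A(0)=A$, this proves (12). Together with (10) and (11), it gives (2). ∎

## Appendix G: Proof of Lemma 5

Put $\ell=\log n$. We first treat a $(\theta,w,g)$-move starting at $M$, on databases of any length at most $n$, under the assumptions
$$
\theta\ge r\ell^{20},\qquad\text{and either }\ g=1\ \text{ or }\ g^2\le w/\ell^{20}.\tag{15}
$$
Write $M_j=M+j\Delta$. Put $\psi(j)=H(M_j)$ when $M_j$ is a histogram, and $\psi(j)=0$ otherwise.

### 1) Embedding independent rows

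Let $m=\lfloor\theta/4\rfloor$, and fix $j$ with $|j|\le\theta/2$ such that $M_j$ is a histogram. Draw $m$ rows as in Lemma 4. Let $J$ and $J'$ be the numbers of these rows in $e$ and $e'$.

The parties complete their databases without communicating. First they append fixed rows that realize $M_j$ on $e$ and on all cells off the cycle. Then each appends the symbols still needed to reach its marginal in $M$. These symbols are listed in their order along the path obtained by deleting $e$ from the cycle. A party that would need a negative number of some symbol pads arbitrarily.

Suppose $J+J'\le M_j(e')$. Subtract the drawn rows and the fixed rows from $M_{j+J}$. The result is supported on the path. It is nonnegative, since its value on $e'$ is $M_j(e')-J-J'$ and its value on each heavy cell is at least $\theta/2-m$. Listing its rows edge by edge along the path gives exactly the two parties' lists. The completed input therefore has histogram $M_{j+J}$.

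Permute the rows publicly and run the protocol. Let $Z$ be the acceptance probability given the drawn rows. Apply Lemma 4 for each value of the public coins. For $p\le\ell^{-16}$, it gives $|E[ZS]|\le C\ell^{-2}\sqrt{mp}$. By symmetry of the drawn rows, this means
$$
\big|E[Z\mid\text{row }1=e]-E[Z\mid\text{row }1=e']\big|\le\frac{C}{\ell^2\sqrt{mp}}.\tag{16}
$$

If $g=1$, take $j=0$ and $mp=1/\ell$. We have $M(e')\ge1$, and with probability at least $1-2/\ell$ no drawn row other than the first is light. So (16) gives $|\psi(1)-\psi(0)|=O(1/\ell)$.

### 2) Removing the fluctuations

Now suppose $g^2\le w/\ell^{20}$. For $1/\ell\le\nu\le2g^2$, take $p=\nu/(m-1)=O(\ell^{-20})$. For $|j|\le w/2$, Chernoff's bound shows that $J+J'\le M_j(e')$ except with probability $n^{-10}$, even given row $1$. Thus (16) bounds each increment of the function
$$j\mapsto E\,\psi\big(j+\mathrm{Bin}(m-1,p)\big)$$
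by $C/(\ell^2\sqrt\nu)$ in this range.

This binomial law is within total variation distance $p$ of the Poisson law with mean $\nu$ [23]. Put $\psi_\nu(j)=E\,\psi(j+\mathrm{Poi}(\nu))$. Summing the increments, and changing the law only at the two endpoints, gives
$$
|\psi_\nu(j)-\psi_\nu(j')|\le\frac{C|j-j'|}{\ell^2\sqrt\nu}+\frac C{\ell^{20}}\qquad(|j|,|j'|\le w/2).\tag{17}
$$

For $j\in\{0,g\}$, we follow the centred value $\psi_\nu(j-\lfloor\nu\rfloor)$ as $\nu$ doubles. At $\nu=1/\ell$, it is within $1/\ell$ of $\psi(j)$. Moreover,
$$
\psi_{2\nu}(j-\lfloor2\nu\rfloor)=E\,\psi_\nu\big(j-\lfloor2\nu\rfloor+\mathrm{Poi}(\nu)\big),
\qquad E\big|\mathrm{Poi}(\nu)-\lfloor2\nu\rfloor+\lfloor\nu\rfloor\big|\le C\sqrt\nu.
$$
The argument of $\psi_\nu$ leaves the range of (17) with probability at most $n^{-10}$. Hence each doubling changes the centred value by $O(\ell^{-2})$.

After $O(\ell)$ doublings, $\nu\in[g^2,2g^2]$. At that scale, (17) shows that the centred values for $j=0$ and $j=g$ differ by $O(\ell^{-2})$. Therefore $|\psi(g)-\psi(0)|=O(1/\ell)$. This proves the conclusion under (15).

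### 3) General moves

We use repetition and padding, as in [4], [5]. For an integer $d\ge1$, write $M=d\lfloor M/d\rfloor+M_{\mathrm{rem}}$, entry by entry. On shorter databases, the parties can repeat each row $d$ times, append fixed rows with histogram $M_{\mathrm{rem}}$, and run the protocol. This identifies a $(\theta,w,dg')$-move for the given protocol with a $(\lfloor\theta/d\rfloor,\lfloor w/d\rfloor,g')$-move for a protocol with the same message lengths.

Given a move of hardness at least $r\ell^{41}$, choose
$$d=\min\{g,\lceil2\ell^{20}g^2/w\rceil\},$$
with $d=g$ if $w=0$. Then $d\le C\ell^{20}\max\{1,g^2/(w+g)\}$, so $\lfloor\theta/d\rfloor\ge r\ell^{20}$.

Write $g=dg'+d'$ with $0\le d'<d$. If $d=g$, then $g'=1$. If $d<g$, then $w>d$, and
$$
g'^2\le\frac{g^2}{d^2}\le\frac{w}{2d\,\ell^{20}}\le\frac{\lfloor w/d\rfloor}{\ell^{20}}.
$$
In either case, the part of the move of size $dg'$ reduces to (15). If $d'>0$, the remaining part reduces to a move of size one by repeating each row $d'$ times. The whole move therefore changes $H$ by $O(1/\ell)$.

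Message lengths were used only through Lemma 4. Hence Bob's message may be unrestricted when $\Gamma_B$ is a single vertex. ∎
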